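# Minimax slope estimation for partial functional linear models with arbitrary design and nearly Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Rates for the slope of a functional linear model usually rest on conditions that tie its smoothness to the spectrum of the predictor. We determine the minimax risk without such conditions and without logarithmic losses. For every design, every compact convex symmetric class of slopes and every norm, the risk is equivalent to a modulus of continuity taken with respect to the best convex set of Gaussian measure 1/2. The error law is unknown and may be dependent. It ranges either over all sub-Gaussian laws, in which case the constants are universal, or over the centered laws whose log-density has a Hessian within a fraction $\delta>0$ of the Gaussian one. In the second case the lower constant is of order $\sqrt\delta$. This order is sharp, and the formula can fail for exactly i.i.d. Gaussian errors. For Hölder balls a polynomial spline estimator attains the bound. We also show that linear estimators are minimax for uniform loss within a factor $2/\sqrt\delta$, find the rate for sub-Gaussian random predictors with any covariance operator, and treat classes without symmetry or convexity when the errors are dominated by a Gaussian vector in the convex order.

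**Keywords** Functional data analysis · Polynomial spline · Minimax risk · Modulus of continuity · Linear inverse problem

## 1 Introduction

When a curve is used as a predictor, its regression coefficient is a function, called the slope. Recovering the slope is an inverse problem, since the data see it only through a compact operator. The attainable accuracy depends on this operator, on the class of slopes and on the norm that measures the error.

Hall and Horowitz (2007) found the minimax $L^2$ rate for polynomially decaying eigenvalues and classes defined through the eigenfunctions. Yuan and Cai (2010) and Cardot and Johannes (2010) studied ellipsoids that are linked to the covariance operator in other ways. Shin (2009) extended the principal component approach to the partial functional linear model, which has additional scalar predictors.

Zhou et al. (2016) sought a theory that needs no such link. They fitted polynomial splines to a slope in $C^{k+1}$ and stated an $L^2$ rate that requires only positivity of the eigenvalues. Their argument bounds a compact operator from below, and the stated rate is incorrect (Remark 3). Their question remains: how well can the slope be estimated when nothing is assumed about the spectrum?

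Decision theory answers this question in several special cases. For a real-valued linear functional, a modulus of continuity gives the minimax risk up to a constant (Donoho and Liu 1991; Donoho 1994; Polyanskiy and Wu 2021). For prediction loss, local entropy does the same (Birgé 1983; Neykov 2023). Pathak et al. (2024) treated ellipsoids under quadratic loss. The closest work is by Juditsky and Nemirovski (2018, 2020). They allow an arbitrary operator, introduce polyhedral estimates for Gaussian and sub-Gaussian errors, and prove optimality up to logarithmic factors when the class and the loss have a quadratic or semidefinite description. We know of no result that gives the risk up to a constant for a general operator, class and norm together.

In this paper we prove such a result for all compact convex symmetric classes. The risk equals, up to constants, the error of a deterministic recovery problem in which the noise lies in a convex set of Gaussian measure 1/2, chosen by the statistician. A single convex program produces the estimator, a least favorable prior and least favorable error laws.

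The result requires some uncertainty about the joint law of the errors. An arbitrarily small fixed neighborhood of the Gaussian law is enough, but it contains dependent laws. We prove that it cannot be reduced to the Gaussian law alone, even for Hölder slopes and $L^2$ loss. For i.i.d. Gaussian errors our formula is therefore only an upper bound.

Several ideas come from earlier work. Fitting in a specially chosen norm goes back to Nemirovski (1985), and estimation by pairwise tests to Le Cam (1973) and Birgé (1983). The duality between sub-Gaussian laws and convex sets of large Gaussian measure appears in Dadush et al. (2019). The idea of splitting a Gaussian law into strongly log-concave pieces with prescribed means comes from work on Talagrand's convexity problem (Hua et al. 2026). We prove the version that we need.

Section 2 defines the estimator and Sect. 3 states its minimax properties. Section 4 examines the error class, and Sect. 5 concludes. Proofs are collected in the Appendix.

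## 2 Minimum distance spline estimation

Consider the model

$$Y_i=\langle X_i,\alpha\rangle+\mathbf Z_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $X_i\in H=L^2([0,1])$ and $\mathbf Z_i,\beta\in\mathbb R^p$, with $p\ge0$. Except in Theorem 3, the design is fixed and arbitrary. We write $\|\cdot\|$ for the norm of $H$, $|\cdot|$ for the Euclidean norm and $\xi$ for a standard Gaussian vector in $\mathbb R^n$. The noise level $\sigma>0$ is given.

The loss $\|\cdot\|_*$ is a seminorm on a linear subspace $H_*$ of $H$, and $\alpha$ belongs to a known class $\mathcal A\subset H_*$. Let $Q$ project orthogonally onto the complement of the column space of $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_n)^T$, and set

$$Ah=Q\big(\langle X_1,h\rangle,\dots,\langle X_n,h\rangle\big)^T .$$

Then $QY=A\alpha+Q\varepsilon$. Profile least squares minimizes $|QY-Aa|$ over splines $a$. We keep this form and change the norm.

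Let $\mathcal D$ be the family of closed convex sets $D=-D\subset\mathbb R^n$ with $P(\xi\in D)\ge1/2$, and let $|x|_D=\inf\{s>0:x\in sD\}$. Define

$$\omega_D=\sup\{\|h\|_*:h\in\mathcal A,\ Ah\in\sigma D\},\qquad \omega=\inf_{D\in\mathcal D}\omega_D. \tag{2}$$

We call $\omega$ the *Gaussian modulus*. The estimator is a measurable choice of

$$\widehat\alpha_D\in\arg\min_{a\in\mathcal S}|QY-Aa|_D, \tag{3}$$

where $\mathcal S$ is any compact subset of $\mathcal A$ such that

$$\sup_{\alpha\in\mathcal A}\min_{a\in\mathcal S}|A(\alpha-a)|_D\le\sigma. \tag{4}$$

The main example is the Hölder ball

$$\mathcal H=\{\alpha\in C^k([0,1]):|\alpha^{(j)}(0)|\le M\text{ for }j\le k,\ \alpha^{(k)}\text{ is }M\text{-Lipschitz}\}.$$

Here we take for $\mathcal S$ the splines in $\mathcal H$ of degree $k+1$ with $N$ equally spaced interior knots. Replacing $\alpha^{(k)}$ by its piecewise linear interpolant gives such a spline within $M/(N+1)$ of $\alpha$. By Lemma 1 below, (4) holds as soon as $N+1\ge 2M(\sum_i\|X_i\|^2)^{1/2}/\sigma$. There is no upper limit on $N$.

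A good set $D$ can be found by convex optimization. Given linear functionals $\ell_1,\dots,\ell_m$ with $|\ell_j(h)|\le\|h\|_*$, put

$$b_j(w)=\sup_{h\in\mathcal A}\{\ell_j(h)-w^TAh\},\qquad \Phi^*=\min_{w_1,\dots,w_m\in\mathbb R^n}E\max_{j\le m}\{b_j(w_j)+\sigma|w_j^T\xi|\}. \tag{5}$$

A minimizer defines the polyhedron

$$D^*=\Big\{x:\max_{j\le m}\big(b_j(w_j)+\sigma|w_j^Tx|\big)\le2\Phi^*\Big\}. \tag{6}$$

For $\mathcal A=\mathcal H$ and $D=D^*$, problem (3) is a linear program in the B-spline coefficients. We call the functionals *$\tau$-norming* if $\|h\|_*\le\max_j|\ell_j(h)|+\tau$ on $\mathcal A$.

## 3 Minimax properties

We use three classes of laws for the vector $\varepsilon$.

- For $0\le\delta\le1$, the class $\mathcal E_\delta$ consists of the centered laws with a density $e^{-V}$, $V\in C^2$, such that
$$\sigma^{-2}I\preceq\nabla^2V\preceq(1-\delta)^{-1}\sigma^{-2}I.$$
The upper bound is absent when $\delta=1$, and $\mathcal E_0=\{N(0,\sigma^2I)\}$.
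- The class $\mathcal E_{cx}$ consists of the laws with $E\varphi(\varepsilon)\le E\varphi(\sigma\xi)$ for all convex $\varphi$.
- The class $\mathcal E_{sg}$ consists of the $\sigma$-sub-Gaussian laws, for which $Ee^{u^T\varepsilon}\le e^{\sigma^2|u|^2/2}$ for all $u$.

By fact (F1) in the Appendix, $\mathcal E_\delta\subset\mathcal E_{cx}\subset\mathcal E_{sg}$. The minimax risk for a class $\mathcal E$ is

$$R(\mathcal E)=\inf_{\widehat\alpha}\ \sup_{\alpha\in\mathcal A,\ \beta\in\mathbb R^p,\ \mathrm{law}(\varepsilon)\in\mathcal E}E\|\widehat\alpha-\alpha\|_* .$$

The letters $c$ and $C$ denote positive universal constants. We use the following conditions.

(C1) $\mathcal A$ is nonempty and compact for the norm $\|\cdot\|+\|\cdot\|_*$.

(C2) $\mathcal A$ is convex and $\mathcal A=-\mathcal A$.

(C3) The pairs $U_i=(X_i,\mathbf Z_i)$ are i.i.d. and centered, with $E\|U_1\|^2<\infty$. There is a $c_1$ such that $\log Ee^{\langle U_1,u\rangle}\le c_1E\langle U_1,u\rangle^2$ for all $u\in H\times\mathbb R^p$.

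(C4) The residual of $\mathbf Z_1$ after linear projection on $X_1$ has a positive definite covariance matrix $\Sigma$.

**Remark 1** Conditions (C1) and (C2) hold for $\mathcal H$ under $L^q$ loss with $1\le q\le\infty$, and for balls of functions of bounded variation when $q<\infty$. Conditions (C3) and (C4) are used only in Theorem 3. They restrict neither the eigenvalues nor the eigenfunctions of the covariance operator $\Gamma$ of $X_1$. They hold in all four simulation models of Zhou et al. (2016).

**Theorem 1** *Assume (C1) and (C2). For every design and every $0<\delta\le1$,*

$$\frac{\sqrt\delta}{4}\,\omega\le R(\mathcal E_\delta)\le R(\mathcal E_{cx})\le6\,\omega,\qquad \frac14\,\omega\le R(\mathcal E_{sg})\le C\omega .$$

*For each $D\in\mathcal D$, the maximal risk of $\widehat\alpha_D$ is at most $6\omega_D$ over $\mathcal E_{cx}$ and at most $C\omega_D$ over $\mathcal E_{sg}$. For every $\tau>0$ there are $\tau$-norming functionals, and for any such functionals $D^*\in\mathcal D$ and $\omega_{D^*}\le6\omega+\tau$.*

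The Gaussian measure can be removed from the formula.

**Corollary 1** *Under (C1) and (C2), $\omega/3\le\omega^\circ\le C\omega$, where*

$$\omega^\circ=\inf_{|u_1|=|u_2|=\dots=1}\ \sup\Big\{\|h\|_*:h\in\mathcal A,\ |u_j^TAh|\le\sigma\sqrt{\log(j+1)}\ \text{ for all }j\ge1\Big\}.$$

**Remark 2** Suppose that $\|h\|_*=|\ell(h)|$ for one functional $\ell$, and let $\omega_0=\sup\{\ell(h):h\in\mathcal A,\ |Ah|\le\sigma\}$. This is the modulus of Donoho (1994), up to normalization. Lemma 1 and Lemma 2 with $m=1$ give $2\omega_0/3\le\omega\le2\omega_0$. Thus (2) extends his modulus from one functional to all norms. The proof of Theorem 1 uses only that $A$ is linear and continuous, so it applies to other linear inverse problems with finitely many observations.

For uniform loss a linear estimator suffices. Let $0=t_1<\dots<t_m=1$ and $\ell_j(h)=h(t_j)$, and let $w_1,\dots,w_m$ solve (5). Define $\widetilde\alpha$ as the linear spline with $\widetilde\alpha(t_j)=w_j^TQY$. Let $\Delta$ be the largest oscillation of a member of $\mathcal A$ on an interval $[t_j,t_{j+1}]$.

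**Theorem 2** *Assume (C1) and (C2) with $H_*=C([0,1])$ and $\|\cdot\|_*=\|\cdot\|_\infty$. For every design, every $0<\delta\le1$, all $\alpha\in\mathcal A$, all $\beta$ and all error laws in $\mathcal E_{cx}$,*

$$E\|\widetilde\alpha-\alpha\|_\infty\le\frac{2}{\sqrt\delta}\,R(\mathcal E_\delta)+\Delta .$$

Since $\Delta\to0$ with the mesh, linear estimators come arbitrarily close to twice the minimax risk over $\mathcal E_1$, or do better, for every such class and every design.

For a random design, let $R(\mathcal E)$ be the minimax risk conditionally on the design. Define

$$r_n=\sup\Big\{E\|h\|_*:\ Ee^{\langle\Gamma^{1/2}h,u\rangle}\le e^{\sigma^2\|u\|^2/(2n)}\ \text{ for all }u\in H\Big\}.$$

The supremum is over symmetrically distributed random elements $h$ of $\mathcal A$ that take finitely many values.

**Theorem 3** *Assume (C1)–(C4). With probability tending to one as $n\to\infty$, for all $0<\delta\le1$,*

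$$c\sqrt\delta\,r_n\le R(\mathcal E_\delta)\le R(\mathcal E_{sg})\le C_1r_n,$$

*where $C_1$ depends only on $\Sigma$ and $E|\mathbf Z_1|^2$. If $\Gamma$ is injective, then $r_n\to0$.*

**Remark 3** The estimator (3) does not use $\Gamma$, and $r_n$ does not involve $\mathbf Z_1$. In this setting the scalar predictors leave the rate unchanged, as Zhou et al. (2016) expected.

Their bound $\|\widehat\alpha-\alpha\|^2=O_p(K_n/n+K_n^{-2k-2})$ for least squares on a $K_n$-dimensional spline space cannot hold, however. Take $\alpha=0$ and Gaussian errors, and let $B$ be the design matrix in an orthonormal spline basis. Whenever the estimator is defined, it is conditionally a centered Gaussian element, and

$$E(\|\widehat\alpha\|^2\mid\text{design})\ge\sigma^2\operatorname{tr}(B^TB)^{-1}\ge\frac{\sigma^2K_n^2}{\operatorname{tr}B^TB}\ge\frac{\sigma^2K_n^2}{\sum_i\|X_i\|^2}.$$

By the Paley–Zygmund inequality, $\|\widehat\alpha\|^2$ exceeds half of its conditional mean with probability at least $1/12$. This contradicts their bound for $K_n\asymp n^{1/(2k+3)}$, a choice that their conditions allow.

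We finally drop (C2), so that monotone slopes and unions of classes are covered. For a finite set $F\subset\mathcal A$, consider arrays of affine functions $T_{aa'}:\mathbb R^n\to\mathbb R$, indexed by $a,a'\in F$, such that $T_{aa'}+T_{a'a}\equiv\|a-a'\|_*$. Each $T_{aa'}$ is a linear test statistic for $a$ against $a'$. Put

$$\Psi(s)=\sup_F\ \inf_T\ \max_{a\in F}E\max_{a'\in F}T_{aa'}(Aa+s\xi).$$

The inner minimization is again a convex program.

**Theorem 4** *Under (C1) alone, for every design,*

$$\Psi(\sigma)\le R(\mathcal E_{cx})\le3\Psi(2\sigma).$$

*If $\mathcal A$ is convex, then $\Psi(\sigma)\le R(\mathcal E_{cx})\le6\Psi(\sigma)$. The upper bounds are approached by estimators of the form $\arg\min_{a\in F}\max_{a'\in F}T_{aa'}(QY)$.*

## 4 Sharpness of the error class

### 4.1 A class indexed by a tree

Let $p=0$ and $\sigma=1$, and fix positive integers $L,n_1,\dots,n_L$. A *path* is a sequence $s=(s_1,\dots,s_L)$ with $s_l\in\{-1,1\}^{n_l}$. A *node of level* $l\le L$ is an initial segment $v=(s_1,\dots,s_{l-1})$. We write $vc$ for $v$ extended by the sign vector $c$.

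A vector $\theta\in\mathbb R^d$ consists of one block $\theta_v\in\mathbb R^{n_l}$ for each node $v$ of each level $l$. Let $\theta^s$ have the block $s_l$ at the level $l$ node of $s$, for every $l$, and zeros elsewhere. Let $K$ be the convex hull of the vectors $\pm\theta^s$. We use the norms

$$\|\theta\|_{(1)}=\frac1L\sum_{l}\max_{v\text{ of level }l}\frac{|\theta_v|}{\sqrt{n_l}},\qquad \|\theta\|_{(2)}^2=\frac1L\sum_l\sum_{v\text{ of level }l}\frac{|\theta_v|^2}{n_l}.$$

Both equal one at every $\theta^s$. Embed $(\mathbb R^d,\|\cdot\|_{(2)})$ isometrically in $H$, and let $X_1,\dots,X_d$ represent the coordinates. Model (1) then reads $Y=\theta+\varepsilon$.

### 4.2 An estimator that uses the error variance

Fix $0<\gamma\le1$. Flag a node $v$ of level $l$ if $S_v=|Y_v|^2/n_l-1\ge\gamma^2$. Let $\mathcal T$ consist of the flagged nodes and their ancestors. Define $\widehat\theta_v$ as the orthogonal projection of $Y_v$ on the span of $\{c:vc\in\mathcal T\}$.

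Excess energy at a node reveals the path that leads to it, and so reveals the signal in earlier blocks. This information is available only when the error variance is known accurately.

### 4.3 Results

**Theorem 5**

*(i) For each $0<\delta\le1/4$ there are a design, a norm and a class satisfying (C1) and (C2) with $\omega>0$ and $R(\mathcal E_\delta)\le80\sqrt\delta\,\omega$.*

*(ii) For each such $\delta$ there is also an example with $L^2$ loss, $\omega>0$ and $R(\mathcal E_\delta)\le40\,\delta^{1/4}\omega$.*

*(iii) For the Hölder ball $\mathcal H$ and $L^2$ loss, the infimum of $R(\mathcal E_0)/\omega$ over all sample sizes and designs is zero.*

The factor $\sqrt\delta$ in Theorem 1 therefore has the right order. Moreover, by (iii) and Theorem 1, the ratio $R(\mathcal E_\delta)/R(\mathcal E_0)$ is unbounded for each fixed $\delta>0$. Gaussian errors are not least favorable, even up to a constant, among errors that they dominate in the convex order.

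## 5 Conclusion and further research

For compact convex symmetric classes, the Gaussian modulus gives the minimax risk for every design and norm, provided that the error law ranges over $\mathcal E_\delta$ with $\delta>0$ fixed, over $\mathcal E_{cx}$ or over $\mathcal E_{sg}$. On Hölder balls, polynomial splines attain this risk once the fit is constrained to the ball and the Euclidean norm of the residual is replaced by a suitable polyhedral norm.

Three questions remain. We have not determined the exact order of $R(\mathcal E_0)$, and we do not know whether Gaussian laws with unknown covariance suffice for the lower bound. Our estimators use $\mathcal A$ and $\sigma$, so adaptation needs further work. Finally, (5) may require exponentially many functionals for $L^2$ loss, and we make no claim of computational efficiency in that case.

## Appendix

We use four published results.

(F1) If $\varepsilon$ is centered with density $e^{-V}$ and $\nabla^2V\succeq\sigma^{-2}I$, then $E\varphi(\varepsilon)\le E\varphi(\sigma\xi)$ for all convex $\varphi$ (Hargé 2004).

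(F2) If $\zeta$ has density $e^{-V}$ with $\nabla^2V\succeq\lambda I$, $\lambda>0$, then $\operatorname{Var}g(\zeta)\le\lambda^{-1}E|\nabla g(\zeta)|^2$ (Brascamp and Lieb 1976).

(F3) For every seminorm $\mathcal N$ on $\mathbb R^n$ there are unit vectors $u_1,u_2,\dots$ such that

$$\mathcal N(x)\le C\,E\mathcal N(\xi)\,\sup_j\frac{|u_j^Tx|}{\sqrt{\log(j+1)}}\quad\text{for all }x$$

(Talagrand 1987). A union bound then gives $E\mathcal N(\zeta)\le C\sigma E\mathcal N(\xi)$ for every $\sigma$-sub-Gaussian $\zeta$.

(F4) Suppose that $n$ i.i.d. random elements of a separable Hilbert space satisfy the conditions in (C3), with covariance $S$ and empirical covariance $S_n$. Then (Koltchinskii and Lounici 2017)

$$E\|S_n-S\|_{op}\le C(c_1)\big\{(\|S\|_{op}\operatorname{tr}S/n)^{1/2}+\operatorname{tr}S/n\big\}.$$

Two elementary observations are used repeatedly. First, $E\varphi(Q\xi)\le E\varphi(\xi)$ for convex $\varphi$, by Jensen's inequality. Second, for every $\alpha$ there is a $\beta$ such that $Y=A\alpha+\varepsilon$. We choose this $\beta$ in all lower bounds.

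**Lemma 1** *Let $D\in\mathcal D$. Then $|x|_D\le3|x|/2$ and $E|\xi|_D\le2$. Under (C2), every $h\in\mathcal A$ satisfies*

$$\|h\|_*\le\omega_D\max(1,|Ah|_D/\sigma). \tag{7}$$

*Proof* If $x\notin D$, then by separation $D$ lies in a centered slab of half-width $|x|$. This slab has Gaussian measure at least $1/2$, so $|x|>2/3$. Hence $|\cdot|_D$ is $3/2$-Lipschitz. The median of $|\xi|_D$ is at most one, and Gaussian concentration gives $E|\xi|_D\le1+3/(2\sqrt{2\pi})<2$. For (7), apply the definition of $\omega_D$ to $h/\max(1,|Ah|_D/\sigma)\in\mathcal A$. □

**Lemma 2** *Assume (C1) and (C2), and let $\Phi^*$ be given by (5). For every $\eta>0$ there are points $h_j\in\mathcal A$ and smooth positive log-concave functions $q_j$ on $\mathbb R^n$, for $j=\pm1,\dots,\pm m$, such that $\sum_jq_j=1$ and, with $p_j=Eq_j(\xi)$ and $\mu_j=E\{\xi q_j(\xi)\}/p_j$,*

$$Ah_j=\sigma\mu_j,\qquad \Phi^*\le\sum_jp_j\|h_j\|_*+\eta\log(2m). \tag{8}$$

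*Proof* Put $\ell_{-j}=-\ell_j$ and define $b_{-j}$ accordingly. Each $b_j$ is finite, convex and nonnegative. Symmetry of $\mathcal A$ gives $b_{-j}(-w)=b_j(w)$. For an array $W=(w_j)_{j=\pm1,\dots,\pm m}$, set

$$g_j(x)=b_j(w_j)+\sigma w_j^Tx,\qquad G(W)=\eta\,E\log\sum_je^{g_j(\xi)/\eta}.$$

The function $G$ is finite and convex. Replacing $(w_j)$ by $(-w_{-j})$ replaces $g_j(x)$ by $g_{-j}(-x)$, and so leaves $G$ unchanged. By averaging, its infimum can be taken over arrays with $w_{-j}=-w_j$.

On these arrays $G$ dominates the objective in (5), which is at least $\sigma\sqrt{2/\pi}\max_j|w_j|$. Thus the minimum in (5) is attained, and $G$ has a global minimizer $W$, with $G(W)\ge\Phi^*$. For this $W$ put

$$q_j(x)=e^{g_j(x)/\eta}\Big/\sum_ie^{g_i(x)/\eta}.$$

Each $\log q_j$ is an affine function minus a convex one, and is therefore concave.

Let $M_j$ be the compact convex set of points of $\mathcal A$ that attain $b_j(w_j)$. The directional derivative of $b_j$ at $w_j$ in the direction $u$ is $\max_{h\in M_j}(-u^TAh)$. Move only $w_j$ in this direction. Minimality and dominated convergence give

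$$0\le p_j\max_{h\in M_j}u^T(\sigma\mu_j-Ah)\qquad\text{for every }u\in\mathbb R^n.$$

By separation, there is an $h_j\in M_j$ with $Ah_j=\sigma\mu_j$.

Finally, $\eta\log\sum_je^{g_j/\eta}=\sum_jq_jg_j-\eta\sum_jq_j\log q_j$. Taking expectations, we obtain

$$G(W)-\eta\log(2m)\le\sum_jp_j\{b_j(w_j)+w_j^TAh_j\}=\sum_jp_j\ell_j(h_j)\le\sum_jp_j\|h_j\|_*.\qquad\square$$

**Lemma 3** *Under (C1) and (C2), $\Phi^*\le3\omega$, and $R(\mathcal E_\delta)\ge\sqrt\delta\,\Phi^*/2$ for $0<\delta\le1$.*

*Proof* Take the objects of Lemma 2. Draw $\xi$, and then an index $J$ with $P(J=j\mid\xi)=q_j(\xi)$. Thus $Ah_J=\sigma E(\xi\mid J)$. By (7) and Jensen's inequality,

$$E\|h_J\|_*\le\omega_D(1+E|\xi|_D)\le3\omega_D\qquad\text{for all }D\in\mathcal D.$$

The first claim follows from (8) as $\eta\to0$.

For the second claim, let $\xi'$ be an independent standard Gaussian vector and put

$$\alpha=\sqrt\delta\,h_J,\qquad \zeta=\sqrt\delta\,(\xi-\mu_J),\qquad \varepsilon=\sigma\big(\zeta+\sqrt{1-\delta}\,\xi'\big).$$

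We check that the law of $\varepsilon$ given $J=j$ belongs to $\mathcal E_\delta$. It is centered. Given $J=j$, the density of $\xi$ is proportional to $e^{-|x|^2/2}q_j(x)$. Hence the negative log-density of $\zeta$ has Hessian at least $I/\delta$. This settles the case $\delta=1$.

For $\delta<1$, put $s=1-\delta$ and let $e^{-V}$ be the density of $\varepsilon/\sigma$ given $J=j$. Differentiating the convolution gives

$$\nabla^2V(x)=s^{-1}I-s^{-2}\operatorname{Cov}(\zeta\mid\varepsilon/\sigma=x,\ J=j).$$

Under this conditioning, the negative log-density of $\zeta$ has Hessian at least $(1/\delta+1/s)I=I/(\delta s)$. By (F2) the covariance lies between $0$ and $\delta sI$. Therefore $I\preceq\nabla^2V\preceq I/s$, as required.

Under this prior on slopes and error laws,

$$Y=A\alpha+\varepsilon=\sigma\big(\sqrt\delta\,\xi+\sqrt{1-\delta}\,\xi'\big)\sim N(0,\sigma^2I).$$

This is exactly the law of $Y$ for a zero slope and Gaussian errors. If an estimator has maximal risk $\rho$ over $\mathcal E_\delta$, it follows that

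$$\sqrt\delta\,E\|h_J\|_*\le E\|\widehat\alpha(Y)-\alpha\|_*+E\|\widehat\alpha(Y)\|_*\le2\rho.$$

Apply (8) and let $\eta\to0$. □

For a bounded operator $A_1$ from $H$ to a Hilbert space, let $\mathcal V(A_1)$ be the supremum of $E\|h\|_*$ over symmetric, finitely valued random elements $h$ of $\mathcal A$ for which $A_1h$ is $\sigma$-sub-Gaussian. Thus $r_n=\mathcal V(\sqrt n\,\Gamma^{1/2})$. Leaving aside the trivial case $\mathcal A=\{0\}$, put $\lambda=\sigma^2/\max_{h\in\mathcal A}\|h\|^2$.

**Lemma 4** *Assume (C1) and (C2). If $B\ge1$ and $\|A_1h\|^2\le B^2(\|A_2h\|^2+\lambda\|h\|^2)$ on $H$, then $\mathcal V(A_2)\le2B\,\mathcal V(A_1)$.*

*Proof* By hypothesis, $A_1h=S(A_2h,\sqrt\lambda\,h)$ for an operator $S$ of norm at most $B$. For each $u$ there are therefore $u_1,u_2$ of norm at most $B\|u\|$ such that

$$\langle A_1h,u\rangle=\langle A_2h,u_1\rangle+\sqrt\lambda\,\langle h,u_2\rangle .$$

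Let $h$ be admissible for $\mathcal V(A_2)$. Since $\sqrt\lambda\,h$ is symmetric and has norm at most $\sigma$, it is $\sigma$-sub-Gaussian. The Cauchy–Schwarz inequality gives $Ee^{\langle A_1h,u\rangle}\le e^{2B^2\sigma^2\|u\|^2}$. Hence $h/(2B)$ is admissible for $\mathcal V(A_1)$. □

**Proof of Theorem 1** By (3) and (4), $|QY-A\widehat\alpha_D|_D\le|Q\varepsilon|_D+\sigma$. The function $h=(\widehat\alpha_D-\alpha)/2$ belongs to $\mathcal A$ and satisfies $|Ah|_D\le|Q\varepsilon|_D+\sigma/2$. By (7),

$$\|\widehat\alpha_D-\alpha\|_*\le2\omega_D(1+|Q\varepsilon|_D/\sigma).$$

Lemma 1 gives $E|Q\varepsilon|_D\le2\sigma$ on $\mathcal E_{cx}$. Together with (F3), it gives $E|Q\varepsilon|_D\le C\sigma$ on $\mathcal E_{sg}$. This proves the upper bounds.

Next take a finite $\tau/2$-net $a_1,\dots,a_m$ of $\mathcal A$ for $\|\cdot\|_*$. The Hahn–Banach theorem provides functionals with $|\ell_j|\le\|\cdot\|_*$ and $\ell_j(a_j)=\|a_j\|_*$. They are $\tau$-norming.

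For any $\tau$-norming functionals, $D^*\in\mathcal D$ by Markov's inequality. If $h\in\mathcal A$ and $Ah\in\sigma D^*$, then

$$|\ell_j(h)|\le b_j(w_j)+|w_j^TAh|\le2\Phi^*\qquad\text{for every }j.$$

Consequently

$$\omega\le\omega_{D^*}\le2\Phi^*+\tau. \tag{9}$$

Lemma 3 now yields $\omega_{D^*}\le6\omega+\tau$ and $R(\mathcal E_\delta)\ge\sqrt\delta(\omega-\tau)/4$. Let $\tau\to0$. The lower bound for $\mathcal E_{sg}$ follows from the case $\delta=1$. □

**Proof of Corollary 1** For any unit vectors $u_j$, the set

$$\{x:|u_j^Tx|\le3\sqrt{\log(j+1)}\text{ for all }j\}$$

has Gaussian measure at least $1-\sum_j(j+1)^{-9/2}>1/2$. Since $h/3\in\mathcal A$ whenever $h\in\mathcal A$, this gives $\omega\le3\omega^\circ$.

Conversely, fix $D\in\mathcal D$ and take the vectors given by (F3) for $|\cdot|_D$. Every $h$ allowed in the corresponding supremum has $|Ah|_D\le C\sigma$. Then (7) gives $\omega^\circ\le C\omega_D$. □

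**Proof of Theorem 2** By symmetry of $\mathcal A$, we have $|\alpha(t_j)-w_j^TA\alpha|\le b_j(w_j)$. Hence

$$\|\widetilde\alpha-\alpha\|_\infty\le\max_j\{b_j(w_j)+|w_j^TQ\varepsilon|\}+\Delta .$$

The maximum is a convex function of $Q\varepsilon$, so its expectation is at most $\Phi^*$. Lemma 3 completes the proof. □

**Proof of Theorem 3** We first show that

$$\omega/2\le\mathcal V(A)\le C\omega. \tag{10}$$

The upper bound follows from (7) and (F3). For the lower bound, multiply the element $h_J$ in the proof of Lemma 3 by an independent random sign. The result is admissible for $\mathcal V(A)$, by Jensen's inequality. Thus $\mathcal V(A)\ge\Phi^*$, and (9) applies.

Let $\Xi$ and $\Xi_n$ be the population and empirical covariance operators of the $U_i$, and let $\kappa_j$ be the eigenvalues of $\Xi$. The elements $(\Xi+\lambda/n)^{-1/2}U_i$ satisfy (C3). Their covariance $S$ has norm at most one, and

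$$\frac{\operatorname{tr}S}{n}=\sum_j\frac{\kappa_j}{n\kappa_j+\lambda}\to0$$

by dominated convergence. By (F4), with probability tending to one,

$$\tfrac12(\Xi+\lambda/n)\preceq\Xi_n+\lambda/n\preceq\tfrac32(\Xi+\lambda/n). \tag{11}$$

Put $e(h,b)=E(\langle X_1,h\rangle+\mathbf Z_1^Tb)^2$. Then

$$e(h,b)\ge b^T\Sigma b,\qquad \|\Gamma^{1/2}h\|^2\le2e(h,b)+2|b|^2E|\mathbf Z_1|^2 .$$

So $e(h,b)\ge c_0(\|\Gamma^{1/2}h\|^2+|b|^2)$ for some $c_0\in(0,1]$ that depends only on $\Sigma$ and $E|\mathbf Z_1|^2$.

Recall that $|Ah|^2=\min_b\sum_i(\langle X_i,h\rangle+\mathbf Z_i^Tb)^2$. On the event (11), and when $nc_0\ge\lambda$, we obtain for all $h$

$$\frac{nc_0}{2}\|\Gamma^{1/2}h\|^2-\frac\lambda2\|h\|^2\le|Ah|^2\le\frac32\big(n\|\Gamma^{1/2}h\|^2+\lambda\|h\|^2\big).$$

Lemma 4, applied in both directions, gives $r_n/\sqrt6\le\mathcal V(A)\le\sqrt{8/c_0}\,r_n$. The risk bounds follow from (10) and Theorem 1.

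Finally, let $h_n$ be admissible for $r_n$. Then $E\langle\Gamma^{1/2}h_n,u\rangle^2\le\sigma^2\|u\|^2/n$ for every $u$. If $\Gamma$ is injective, every weak limit of the laws of $h_n$ on the compact set $\mathcal A$ is the point mass at zero. Since $\|\cdot\|_*$ is bounded and continuous on $\mathcal A$, we conclude that $r_n\to0$. □

**Proof of Theorem 4** *Upper bound.* Choose a finite set $F$ such that each $\alpha\in\mathcal A$ has an $a\in F$ with $\|a-\alpha\|_*\le\tau$ and $|z|\le\sigma/2$, where $z=A(\alpha-a)$. For an array $T$, put $\varphi_a(x)=\max_{a'}T_{aa'}(Aa+x)$. This function is convex, and it is nonnegative because $T_{aa}=0$. The estimator in the theorem satisfies

$$\|\widehat\alpha-a\|_*=T_{a\widehat\alpha}(QY)+T_{\widehat\alpha a}(QY)\le2\varphi_a(z+Q\varepsilon)\le\varphi_a(2z)+\varphi_a(2Q\varepsilon).$$

The last term has mean at most $E\varphi_a(2\sigma\xi)$. For the other term, let

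$$g(x)=1+\sqrt{\pi/2}\,(|z|/\sigma)\operatorname{sign}(z^Tx).$$

Then $0\le g\le2$, $Eg(\xi)=1$ and $E\{\sigma\xi g(\xi)\}=z$. Jensen's inequality gives $\varphi_a(2z)\le2E\varphi_a(2\sigma\xi)$. The risk is therefore at most $3\max_aE\varphi_a(2\sigma\xi)+\tau$. Minimize over $T$ and let $\tau\to0$.

If $\mathcal A$ is convex and $a_0\in\mathcal A$, then $(F+a_0)/2\subset\mathcal A$. An array $T'$ for this set gives the array $2T'((\cdot+Aa_0)/2)$ for $F$. Hence $\Psi(2\sigma)\le2\Psi(\sigma)$.

*Lower bound.* Fix $F$ and $\eta>0$, and minimize over arrays the smooth function

$$G=\eta\log\sum_ae^{G_a/\eta},\qquad G_a=\eta\,E\log\sum_{a'}e^{T_{aa'}(Aa+\sigma\xi)/\eta}.$$

For each pair $a\ne a'$,

$$2G\ge E\{T_{aa'}(Aa+\sigma\xi)\}_++E\{-T_{aa'}(Aa'+\sigma\xi)\}_+ .$$

The right side is continuous and positively homogeneous in $T_{aa'}$, and it is positive unless $T_{aa'}=0$. So $G$ is coercive and has a minimizer.

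At the minimizer, draw $a$ with probabilities $\pi_a\propto e^{G_a/\eta}$. Then draw an independent $\xi$, and draw $a'$ with probabilities $q_{aa'}(\xi)\propto e^{T_{aa'}(Aa+\sigma\xi)/\eta}$. We may add any multiple of an affine function $U$ to $T_{aa'}$ and subtract it from $T_{a'a}$. Stationarity gives

$$\pi_aE\{q_{aa'}(\xi)U(Aa+\sigma\xi)\}=\pi_{a'}E\{q_{a'a}(\xi)U(Aa'+\sigma\xi)\}.$$

Taking $U=1$ shows that $(a,a')$ is exchangeable. Taking $U$ linear shows that $y_{aa'}=Aa+\sigma E(\xi\mid a,a')$ is symmetric in $a$ and $a'$. The entropy bound in the proof of Lemma 2, applied twice, yields

$$G-2\eta\log|F|\le E\,T_{aa'}(y_{aa'})=\tfrac12E\|a-a'\|_* .$$

Given $a$, the vector $\sigma E(\xi\mid a,a')$ has a law in $\mathcal E_{cx}$, by Jensen's inequality. With slope $a$ and this error vector, the observation is $y_{aa'}$. By exchangeability, every estimator has average risk

$$\tfrac12E\big(\|\widehat\alpha(y_{aa'})-a\|_*+\|\widehat\alpha(y_{aa'})-a'\|_*\big)\ge\tfrac12E\|a-a'\|_* .$$

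Since $G$ dominates the objective that defines $\Psi(\sigma)$, it remains to let $\eta\to0$ and take the supremum over $F$. □

**Proof of Theorem 5** *The modulus.* Use the class $K$ of Sect. 4.1. Define a random path by $s_l=\operatorname{sign}\xi_{(s_1,\dots,s_{l-1})}$. Then $E(\xi\mid s)=\sqrt{2/\pi}\,\theta^s$. For either norm, (7) and Jensen's inequality give $1\le\omega_D(1+2\sqrt{\pi/2})$. Hence $\omega\ge1/4$.

*Parts (i) and (ii).* Put $\gamma=2\sqrt\delta$ and $L=\lceil1/\gamma\rceil$. Write $\theta=\sum_s\pi_s\theta^s$ with $\sum_s|\pi_s|\le1$. For a node or a full path $v$, let $\nu_v$ be the sum of $|\pi_s|$ over the paths that extend $v$. For a node of level $l$, put $a_v=|\theta_v|/\sqrt{n_l}$. Then $a_v\le\nu_v$, and the $\nu_v$ sum to at most one on each level.

Under $\mathcal E_\delta$, (F2) gives $\operatorname{Cov}\varepsilon\preceq I$ and $\operatorname{Var}S_v\le8/n_l$. Integration by parts gives

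$$1=\{E\varepsilon_i\partial_iV\}^2\le E\varepsilon_i^2\;E\partial_i^2V,$$

so $E\varepsilon_i^2\ge1-\delta$. Hence $|ES_v-a_v^2|\le\gamma^2/4$.

The number of nodes of level $l$ depends only on $n_1,\dots,n_{l-1}$. By Chebyshev's inequality, we can therefore choose $n_1,\dots,n_L\ge2\gamma^{-3}$ successively so that the event

$$\Omega=\{|S_v-a_v^2|\le\gamma^2/2\text{ for all nodes }v\}$$

has probability at least $1-\gamma$, uniformly over $K$ and $\mathcal E_\delta$. On $\Omega$, the set $\mathcal T$ is contained in the nonrandom set of nodes $\mathcal T_0=\{v:\nu_v\ge\gamma/2\}$. This set has at most $2/\gamma$ nodes on each level.

Let $P_v$ project on the span of $\{c:vc\in\mathcal T_0\}$, and put $z_v=|P_v\varepsilon_v|/\sqrt{n_l}$. On each level, $E\sum_vz_v^2\le2/(\gamma n_l)\le\gamma^2$. On $\Omega$,

$$\frac{|\widehat\theta_v-\theta_v|}{\sqrt{n_l}}\le\begin{cases}\min(2\gamma,\nu_v),&v\notin\mathcal T,\\ d_v+z_v,&v\in\mathcal T,\end{cases}\qquad\text{where } d_v=\sum_{c:\,vc\notin\mathcal T}\nu_{vc}.$$

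Each path leaves $\mathcal T$ at most once, so $\sum_{v\in\mathcal T}d_v\le1$. It follows that

$$E\,1_\Omega\|\widehat\theta-\theta\|_{(1)}\le2\gamma+\frac1L+\gamma\le4\gamma,\qquad E\,1_\Omega\|\widehat\theta-\theta\|_{(2)}^2\le2\gamma+\frac2L+2\gamma^2\le6\gamma .$$

Replace $\widehat\theta$ by a nearest point of $K$. This at most doubles the error and bounds it by two. The two risks are then at most $10\gamma$ and $7\sqrt\gamma$. Since $\omega\ge1/4$, parts (i) and (ii) follow.

*Part (iii).* We embed the example of part (ii) in $\mathcal H$. On its linear span, the polytope $K$ is defined by finitely many inequalities $|u_j^T\theta|\le1$. Write $\|\theta\|_{(2)}^2=\sum_i(e_i^T\theta)^2$. The inequalities $|e_i^T\theta|\le1$ hold on $K$, so we may append $r$ copies of each. For large $r$, the resulting list $u_1,\dots,u_N$ satisfies

$$r\|\theta\|_{(2)}^2\le\sum_j(u_j^T\theta)^2\le2r\|\theta\|_{(2)}^2 .$$

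Let $\psi$ be smooth and supported in $(0,1)$, with $\|\psi^{(k+1)}\|_\infty=1$. On the span of $K$, define

$$(\Lambda\theta)(t)=MN^{-k-1}\sum_{j=1}^N(u_j^T\theta)\,\psi(Nt-j+1),$$

and let $H_0$ be the range of $\Lambda$. Then $\mathcal H\cap H_0=\Lambda K$, and for some $\kappa>0$,

$$\kappa\|\theta\|_{(2)}\le\|\Lambda\theta\|\le\sqrt2\,\kappa\|\theta\|_{(2)} .$$

Let $P_0$ project on $H_0$, and let $\phi_1,\phi_2,\dots$ be an orthonormal basis of $H_0^\perp$. Choose $d+m$ curves such that

$$A\alpha=\big(\Lambda^{-1}P_0\alpha,\ m\langle\phi_1,\alpha\rangle,\dots,m\langle\phi_m,\alpha\rangle\big).$$

The first step of the proof, applied to $\Lambda\theta^s$, gives $\omega\ge\kappa/4$.

Now let the errors be i.i.d. Gaussian, and let $\bar\alpha\in\mathcal H$ be a least squares fit to the last $m$ observations. Then $E\sum_{j\le m}\langle\phi_j,\alpha-\bar\alpha\rangle^2\le4/m$. Since $2\mathcal H$ is compact, the distance from $\alpha-\bar\alpha$ to $2\mathcal H\cap H_0$ tends to zero in probability as $m\to\infty$, uniformly in $\alpha$. Thus $\alpha-\bar\alpha=2\Lambda\theta+o_p(1)$, where the remainder is bounded, and both it and $\theta\in K$ are independent of the first $d$ errors.

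Halve the first $d$ coordinates of $Y-A\bar\alpha$ and add an independent $N(0,3I/4)$ vector. Given the last $m$ observations, the law of the result is within $o_p(1)$ of $N(\theta,I)$ in total variation. Apply to it the $K$-valued estimator $\widehat\theta$ of part (ii). Then $\bar\alpha+2\Lambda\widehat\theta$ has maximal risk at most $20\kappa\sqrt\gamma+o(1)$, and averaging over the added noise does not increase the risk.

Therefore $R(\mathcal E_0)/\omega\le80\sqrt\gamma+o(1)$. Let $m\to\infty$ and then $\gamma\to0$. □
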